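\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bz}{\mathbf{z}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\tone}{\widehat{\theta}_{A,1}}
\newcommand{\ttwo}{\widehat{\theta}_{A,2}}

\title{Sampling variances in treatment-control studies with an additional unrandomized factor: a proof from two trivial populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an experiment in which one factor is completely randomized and a second is set by independent coin flips that nobody records. Pashley, Hunter, McKeough, Rubin and Dasgupta (2022) found the exact sampling variance of the difference in means. We prove their formula by checking it on two trivial populations: one in which only a single unit has nonzero outcomes, and one in which all units are alike. The proof needs no covariances of assignment indicators, no variance decomposition, and no prior result on finite-population sampling. The same two checks prove the other two theorems of that paper.
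\end{abstract}

\section{Introduction}

Consider $N$ units divided at random into two groups of fixed sizes, one for each level of a factor $A$. Every unit also receives one of two levels of a factor $B$, which the experimenter does not control. \citet{Pashley2022} study this design when the levels of $B$ go unrecorded (situation I) and when they are recorded (situation II). Their main theorem gives the sampling variance of the difference between the two group means in situation I.

To see the idea of our proof, look at the two toy populations in Table~\ref{tab:toy}. On the left, the estimator depends only on the treatment received by unit 1, so it takes at most four values. On the right, it makes no difference which units form which group, so the data are two independent random samples. In both cases the variance can be written down at sight. These two cases determine the variance for every population, because the variance is a quadratic form in the potential outcomes that ignores the labels of the units.

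\begin{table}[ht]
\centering
\caption{Two toy populations. Columns are the levels of $(A,B)$.}\label{tab:toy}
\medskip
\begin{tabular}{c|cccc||c|cccc}
\multicolumn{5}{c||}{\textbf{SINGLE ROW}} & \multicolumn{5}{c}{\textbf{EQUAL ROWS}}\\
Unit & $++$ & $+-$ & $-+$ & $--$ & Unit & $++$ & $+-$ & $-+$ & $--$\\ \hline
1 & 7 & 4 & 3 & 1 & 1 & 7 & 4 & 3 & 1\\
2 & 0 & 0 & 0 & 0 & 2 & 7 & 4 & 3 & 1\\
3 & 0 & 0 & 0 & 0 & 3 & 7 & 4 & 3 & 1\\
4 & 0 & 0 & 0 & 0 & 4 & 7 & 4 & 3 & 1\\ \hline
\end{tabular}
\end{table}

The original proof conditions on the assignment of $A$, decomposes the variances and the covariance of the group means, evaluates the parts, and recombines them. It can be compressed to one use of the law of total variance followed by the variance formula of \citet{Neyman1923}. That formula, however, is the special case of the theorem in which $B$ has no effect, and it carries all the work on dependence between units. It is usually proved from the covariances of the assignment indicators \citep[Chapter 6]{Imbens2015}, or by reduction to the variance of a mean under sampling without replacement \citep[e.g.,][Appendix B.1]{Bai2024}, which must then be derived in turn.

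The earlier argument closest to ours is that of \citet[Section 3.3]{Ding2017}. They observe that the two sides of Neyman's formula differ by a quadratic form symmetric in the units, and we borrow that observation. To show that the form vanishes, they draw the units from a superpopulation, decompose the resulting variance, and apply a completeness-type argument. We replace those steps by two substitutions, which deal with factor $B$ at the same time. Fixing unknown coefficients by trying special populations, including one with a single nonzero member, is itself an old device, which we recall from the work of \citet{Tukey1956,Tukey1957} on variance components. Our contribution is the resulting proof, which we have not found elsewhere. The propositions and theorems below are those of \citet{Pashley2022} and keep their numbering.

Section~\ref{sec:notation} fixes notation. Sections~\ref{sec:I} and~\ref{sec:II} state the results for situations I and II, and Section~\ref{sec:disc} discusses the method. The proofs follow the references. The whole proof of the main theorem consists of Lemma~\ref{lem:two} and the first proof in Supplementary Material~\ref{supp:I}.

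\section{Notation}\label{sec:notation}

\subsection{Potential outcomes and estimands}

Write $a,b\in\{-1,+1\}$, or just $-$ and $+$, for the levels of $A$ and $B$, and $\bz=(a,b)$ for a treatment. The potential outcomes $Y_i(\bz)$ are fixed real numbers, arranged in an $N\times4$ \emph{table} with one row per unit. The conditional effects and the main effect of $A$ for unit $i$ are
\begin{gather*}
\theta_{i,A|b}=Y_i(+,b)-Y_i(-,b),\qquad
\theta_{i,B|a}=Y_i(a,+)-Y_i(a,-),\\
\theta_{i,A}=(\theta_{i,A|+}+\theta_{i,A|-})/2 .
\end{gather*}
Dropping the index $i$ from an effect denotes its average over units. The estimand is $\theta_A$.

For two lists $x,x'$ of length $N$, with averages $\bar x,\bar x'$, put
\[
S(x,x')=\frac{\sum_i(x_i-\bar x)(x_i'-\bar x')}{N-1}
=\frac{\sum_i x_ix_i'-N\bar x\bar x'}{N-1},
\qquad S^2(x)=S(x,x).
\]
In particular,
\begin{equation}\label{eq:single}
S(x,x')=x_1x_1'/N\quad\text{if both lists are zero after their first entry.}
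\end{equation}
For columns of the table we write $S(\bz,\bz^*)$ and $S^2(\bz)$. For the lists of effects $\theta_{i,A}$ and $\theta_{i,A|b}$ we write $S_A^2$, $S^2_{A|b}$ and $S_{A|+,A|-}$.

\subsection{Assignment mechanisms and observed outcomes}

Unit $i$ receives treatment $(A_i,B_i)$, and we observe $Y_i^{\obs}=Y_i(A_i,B_i)$. The vector $(A_1,\dots,A_N)$ is uniform over the assignments that give level $a$ to exactly $N_a\ge1$ units, where $N_++N_-=N$. The $B_i$ are independent of one another and of this vector, with $P(B_i=b)=p_b$. Here $p_+=\pi_B\in(0,1)$ and $p_-=1-\pi_B$. Thus
\begin{equation}\label{eq:marginal}
P\big((A_i,B_i)=(a,b)\big)=p_bN_a/N .
\end{equation}
The assignment is \emph{exchangeable}: permuting the units does not change its distribution.

\section{Inference on the main effect of $A$ when the levels of $B$ are not recorded}\label{sec:I}

Let $\bar Y^{\obs}(a,\cdot)$ be the mean observed outcome of the $N_a$ units at level $a$. The estimator in situation I is
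\[
\tone=\bar Y^{\obs}(+,\cdot)-\bar Y^{\obs}(-,\cdot)=\sum_{i=1}^N\frac{A_iY_i^{\obs}}{N_{A_i}} .
\]

\begin{proposition}[Expectation of $\tone$]\label{prop:one}
$E[\tone]=\sum_b p_b\,\theta_{A|b}$.
\end{proposition}

Define the weighted effects $\tau_i=\sum_b p_b\,\theta_{i,A|b}$ and their variance $S^2_{A_w}=S^2(\tau)$. Since $S$ is bilinear,
\[
S^2_{A_w}=p_+^2S^2_{A|+}+p_-^2S^2_{A|-}+2p_+p_-S_{A|+,A|-}.
\]

\begin{theorem}[Variance of $\tone$]\label{thm:main}
For every table of potential outcomes,
\begin{equation}\label{eq:main}
\Var(\tone)=\sum_a\frac{V(a)}{N_a}-\frac{S^2_{A_w}}{N},
\end{equation}
where
\[
V(a)=p_+p_-\left[\frac1N\sum_{i=1}^N\theta_{i,B|a}^2+2S\big((a,+),(a,-)\big)\right]+\sum_b p_b^2\,S^2(a,b).
\]
\end{theorem}

\begin{remark}[Interpretation of the two terms]
When only one row of the table is nonzero, the first term on the right of \eqref{eq:main} turns out to be the second moment of $\tone$, and the subtracted term is its squared mean. On such tables the theorem is just $\Var(X)=E[X^2]-(E[X])^2$.
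\end{remark}

\begin{remark}[Neyman's formula as a special case]
If $B$ has no effect on any unit, then $V(a)$ is the finite-population variance of the outcomes at level $a$, and \eqref{eq:main} is Neyman's formula. We obtain that formula as a consequence and do not assume it.
\end{remark}

\subsection{Variance estimation}

Suppose $N_+,N_-\ge2$. Let $s^2(a)$ be the sample variance of the outcomes observed at level $a$, with divisor $N_a-1$.\footnote{The divisor is printed as $N-1$ in Section 3.1 of \citet{Pashley2022}. Their proof uses the unbiasedness of the usual sample variance, so $N_a-1$ is intended.} The Neymanian variance estimator is $\widehat{\Var}(\tone)=\sum_a s^2(a)/N_a$.

\begin{theorem}[Bias of the variance estimator]\label{thm:bias}
$E\big[\widehat{\Var}(\tone)\big]-\Var(\tone)=S^2_{A_w}/N$.
\end{theorem}

The results of this section are proved in Supplementary Material~\ref{supp:I}.

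\section{Inference on the main effect of $A$ when the levels of $B$ are recorded}\label{sec:II}

Again suppose $N_+,N_-\ge2$. Let $N_{\bz}$ be the random number of units that receive $\bz$, and let $\bar Y^{\obs}(\bz)$ be their mean observed outcome. We condition on the event $\mathcal E$ that all four counts are positive. The estimator in situation II is
\[
\ttwo=\frac12\sum_{a,b}a\,\bar Y^{\obs}(a,b).
\]

\begin{proposition}[Expectation of $\ttwo$]\label{prop:two}
$E[\ttwo\mid\mathcal E]=\theta_A$.
\end{proposition}

\begin{theorem}[Variance of $\ttwo$]\label{thm:known}
For every table of potential outcomes,
\begin{equation}\label{eq:known}
\Var(\ttwo\mid\mathcal E)=\sum_{\bz}E\left[\frac1{4N_{\bz}}\,\Big|\,\mathcal E\right]S^2(\bz)-\frac{S_A^2}{N}.
\end{equation}
\end{theorem}

For fixed counts, the corresponding formula is a case of \citet[Theorem 3]{Li2017}. The proof in Supplementary Material~\ref{supp:II} does not rely on it.

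\section{Discussion}\label{sec:disc}

What makes a direct derivation of these variances laborious is the dependence between units under complete randomization. Our proof never has to evaluate it. In a single-row table there is no second unit to contribute, and in an equal-row table the randomization of $A$ is irrelevant.

The method also finds the formula if it is not known beforehand. Suppose a quadratic form $Q$ that is symmetric in the units equals $q_1(y)$ on the table with single row $y$, and $q_N(y)$ on the table with all rows equal to $y$. Writing $Y_i$ for row $i$ and $\bar Y$ for the average row, we have
\[
Q=\frac1N\sum_{i=1}^N q_N(Y_i)+\frac1{N-1}\sum_{i=1}^N(Nq_1-q_N)(Y_i-\bar Y).
\]
Indeed, the two sides agree on equal-row tables, and by \eqref{eq:single} on single-row tables, so Lemma~\ref{lem:two} applies.

The argument does need exchangeability. It would have to be modified if the probability $\pi_B$ varied from unit to unit, a case that also lies outside the theorems of \citet{Pashley2022}.

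\appendix
\section*{Supplementary Material}

\section{A property of row-symmetric forms}\label{supp:lemma}

A \emph{row-symmetric form} is a homogeneous quadratic polynomial in the entries of the table that is unchanged when the rows are permuted. For $y\in\mathbb R^4$, the \emph{single-row table} has first row $y$ and zeros elsewhere, and the \emph{equal-row table} has every row equal to $y$.

\begin{lemma}[Two populations suffice]\label{lem:two}
Two row-symmetric forms that agree on all single-row tables and all equal-row tables are identical.
\end{lemma}

\begin{proof}
Let $Q$ be their difference. Since $Q$ vanishes on single-row tables, the monomials $Y_i(\bz)Y_i(\bz^*)$ have coefficient zero for $i=1$, and by symmetry for every $i$. By symmetry again, for given $\bz,\bz^*$ the monomials $Y_i(\bz)Y_j(\bz^*)$ with $i\ne j$ share one coefficient $c$. When every row is set to $y$, the coefficient of $y(\bz)y(\bz^*)$ is $c$ times the number of these monomials. Since $Q$ vanishes on equal-row tables, $c=0$.
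\end{proof}

\section{Proofs of results in Section~\ref{sec:I}}\label{supp:I}

\subsection*{Proof of Theorem~\ref{thm:main}}

For each assignment $\tone$ is linear in the table, so its variance is a quadratic form. This form is row-symmetric, because the assignment is exchangeable and $\tone$ is unchanged when rows and assignments are permuted together. The right side of \eqref{eq:main} is row-symmetric by inspection. By Lemma~\ref{lem:two}, two checks remain. In both, write $u_a=y(a,+)$ and $v_a=y(a,-)$.

\medskip\noindent\emph{Equal rows.}
Every $S$ term is zero, so $V(a)=p_+p_-(u_a-v_a)^2$, which is the variance of $y(a,B_1)$. Whatever the assignment of $A$, the observed outcomes are independent, and $N_a$ of them are copies of $y(a,B_1)$. The difference of the two sample means therefore has variance $\sum_aV(a)/N_a$, as required.

\medskip\noindent\emph{Single row.}
By \eqref{eq:single}, $S^2_{A_w}=\tau_1^2/N$ and
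\[
NV(a)=p_+p_-\big[(u_a-v_a)^2+2u_av_a\big]+p_+^2u_a^2+p_-^2v_a^2=p_+u_a^2+p_-v_a^2 .
\]
The estimator equals $a\,y(a,b)/N_a$ when unit 1 receives $(a,b)$, which has probability $p_bN_a/N$. Hence
\begin{equation}\label{eq:moments}
E\big[(\tone)^2\big]=\sum_{a,b}\frac{p_b\,y(a,b)^2}{NN_a}=\sum_a\frac{V(a)}{N_a},
\qquad
\big(E[\tone]\big)^2=\Big(\frac{\tau_1}{N}\Big)^2=\frac{S^2_{A_w}}{N}.
\end{equation}
Subtracting gives \eqref{eq:main}. \qed

\subsection*{Proof of Proposition~\ref{prop:one}}

By \eqref{eq:marginal}, the $i$th summand of $\tone$ has mean $\sum_{a,b}a\,p_bY_i(a,b)/N=\tau_i/N$. Sum over $i$. \qed

\subsection*{Proof of Theorem~\ref{thm:bias}}

By Theorem~\ref{thm:main}, we must show that $E[\widehat{\Var}(\tone)]=\sum_aV(a)/N_a$. As before, both sides are row-symmetric forms, so Lemma~\ref{lem:two} applies.

On an equal-row table, $s^2(a)$ is the sample variance of independent, identically distributed observations with variance $V(a)$, so its mean is $V(a)$.

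On a single-row table, the group that contains unit 1 has sample variance $(Y_1^{\obs})^2/N_{A_1}$, by \eqref{eq:single} for lists of length $N_{A_1}$. The other group has sample variance zero. Thus $\widehat{\Var}(\tone)=(\tone)^2$, and \eqref{eq:moments} gives the claim. \qed

\section{Proofs of results in Section~\ref{sec:II}}\label{supp:II}

Permuting the units does not alter the counts $N_{\bz}$. The assignment therefore remains exchangeable given the counts, and also given $\mathcal E$. In particular, given the counts, each unit receives $\bz$ with probability $N_{\bz}/N$.

\subsection*{Proof of Proposition~\ref{prop:two}}

Unit $i$ contributes $aY_i(\bz)/(2N_{\bz})$ to $\ttwo$ when it receives $\bz=(a,b)$. Given any positive counts, its mean contribution is therefore $\theta_{i,A}/N$. Sum over $i$. \qed

\subsection*{Proof of Theorem~\ref{thm:known}}

Both sides of \eqref{eq:known} are row-symmetric forms. On an equal-row table $\ttwo$ is constant, and both sides are zero. On a single-row table only unit 1 contributes, so \eqref{eq:single} and Proposition~\ref{prop:two} give
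\begin{align*}
E\big[(\ttwo)^2\mid\mathcal E\big]
&=\sum_{\bz}E\left[\frac{N_{\bz}}{N}\cdot\frac{y(\bz)^2}{4N_{\bz}^2}\,\Big|\,\mathcal E\right]
=\sum_{\bz}E\left[\frac1{4N_{\bz}}\,\Big|\,\mathcal E\right]S^2(\bz),\\
\big(E[\ttwo\mid\mathcal E]\big)^2&=\Big(\frac{\theta_{1,A}}{N}\Big)^2=\frac{S_A^2}{N}.
\end{align*}
Subtract, and apply Lemma~\ref{lem:two}. \qed

\end{document}
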